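# The Exact False Positive Exponent for Screening Connected Components in Ultrahigh-Dimensional Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Jointly informative features lie in the connected components that contain marginally informative features. We determine how many false positives any procedure must accept in order to retain these components. We consider Gaussian data in ultrahigh dimension with a correlation matrix of bounded norm, at most $p^a$ identified marginally informative features, and informative components of size $p^{o(1)}$ connected by correlations of magnitude at least $(2r\log p/n)^{1/2}$. Between two explicit values of $r$, the minimax number of false positives under sure screening is $p^{g+o(1)}$, where $g=\max_{\ell\in\mathbb N}\{2\sqrt{ar\ell}-(r-1)\ell\}$. Above this interval exact recovery is possible. Below it, sure screening requires keeping almost every feature in the worst case. A polynomial-time procedure comes arbitrarily close to the exponent. Throughout the interval there is a model on which covariance thresholding either misses part of a component or keeps every feature.

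**KEY WORDS:** Connected components; false positive control; jointly informative features; minimax lower bound; phase transition; sure screening.

## 1 Introduction

In studies with far more features than subjects, a gene with the same mean in every class can still improve classification through its correlations with differentially expressed genes. Li, Hong and Li (2019) call the former kind of feature jointly informative (JI) and the latter marginally informative (MI). Their multiclass linear discriminant analysis (mLDA) thresholds the sample covariance matrix and searches for JI features in the connected components of the MI features. Their theory addresses recovery of these components, sure screening, and reduction of the false positives by a factor $o(n\log p)$. We ask how weak the correlations may be, and how few false positives are attainable, when any procedure is allowed.

Thresholding into components also underlies screening for the graphical lasso (Mazumder and Hastie, 2012), block covariance estimation (Devijver and Gallopin, 2018; Broto et al., 2019), and covariance-insured screening (He et al., 2019). Hero and Rajaratnam (2011) studied the false discoveries of correlation thresholding, and Tan et al. (2015) noted the drawbacks of its single linkage structure. Neykov et al. (2019) identified $\sqrt{\log p/n}$ as the critical order of edge strength for testing connectivity. These results do not give the optimal number of false positives at that order.

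Sharp phase diagrams are available for variable selection (Genovese et al., 2012; Butucea et al., 2018), including selection guided by a known Gram matrix (Ke et al., 2014). Here the graph itself is estimated, so one spurious edge can lead to others. Hidden paths and trees have been studied in graphs with independent noise (Arias-Castro et al., 2008; Massoulié et al., 2019). Our problem differs in two ways. The irrelevant features have unknown dependence, and sure screening must retain the least visible of polynomially many paths.

For the Gaussian model described in the summary, we find the exponent of the optimal trade-off between false positives and false negatives. To our knowledge it was not previously known. The lower bound uses chains of features whose sample correlations all happen to be somewhat too small. The least favorable chain length can be any positive integer. The matching procedure limits the total shortfall of the correlations along a path, and needs only a norm bound on the dependence among irrelevant features.

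Section 2 introduces the exponent and the procedure, and Section 3 states the results. Section 4 evaluates the formulas and Section 5 discusses their scope. Conditions and proofs are in the appendices.

## 2 Ultrahigh-Dimensional Screening of Connected Components

### 2.1 Notation

We observe $n$ independent labeled vectors from a fixed number $K\ge2$ of nonempty classes, with
$$\mathbf X\mid\{Y=k\}\sim N_p(\boldsymbol\mu_k,\boldsymbol\Sigma).$$
Features are scaled to have unit variance. Components are those of the graph of $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$, so distinct components are independent within each class. Write $\|\cdot\|$ for the Euclidean or operator norm, and $x_+=\max(x,0)$.

Let $\widehat{\boldsymbol\Sigma}$ be the pooled sample covariance matrix. Define the *score* of a pair of features by
$$Z_{jj'}=\frac{|\widehat\Sigma_{jj'}|}{\lambda(\widehat\Sigma_{jj}\widehat\Sigma_{j'j'})^{1/2}},\qquad \lambda=\left(\frac{2\log p}{n}\right)^{1/2}.$$

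### 2.2 The Candidate Set and the False Positive Exponent

The MI set $\mathcal S_1$ consists of the features whose means differ between some classes. The informative set $\mathcal S_0$ is the union of the supports of the vectors $\boldsymbol\Omega(\boldsymbol\mu_k-\boldsymbol\mu_{k'})$. Call a component *informative* if it meets $\mathcal S_1$, and let $\mathcal U$ be the union of the informative components. Then $\mathcal S_0\subseteq\mathcal U$.

A *procedure* is any set $\widehat{\mathcal U}$ computed, possibly with randomization, from the data and $\mathcal S_1$. Supplying $\mathcal S_1$ only strengthens lower bounds. In the upper bounds it can be replaced by any estimate that equals $\mathcal S_1$ with probability tending to one. Marginal screening gives such an estimate when the class sizes are comparable and the nonzero mean differences are uniformly of larger order than $\lambda$. Put
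$$\mathrm{FN}=|\mathcal U\setminus\widehat{\mathcal U}|,\qquad \mathrm{FP}=|\widehat{\mathcal U}\setminus\mathcal U|.$$

We assume that $|\mathcal S_1|\le p^a$ with $0<a<1$. Each informative component has at most $m=p^{o(1)}$ features and is connected by correlations of magnitude at least $\rho$, where $\rho/\lambda\to\sqrt r$. For $b>0$ and integers $\ell\ge1$, define
$$z_\ell(b)=\big(\sqrt r-\sqrt{b/\ell}\big)_+,\qquad g_\ell(b)=a+\ell\{1-z_\ell(b)^2\},\qquad g(b)=\sup_{\ell\ge1}g_\ell(b). \tag{1}$$

To interpret (1), suppose $z_\ell(b)>0$. A true chain of $\ell$ edges has all its scores near $z_\ell(b)$ with probability about $p^{-b}$. Noise produces about $p^{g_\ell(b)}$ equally convincing chains starting in $\mathcal S_1$.

If $r\le1$, then $g=\infty$. If $r>1$, then $g_\ell\to-\infty$ locally uniformly in $b$, so $g$ is finite and continuous. Since $z_\ell\ge z_1$, we also have
$$z_\ell(b)\ge1\quad\Longrightarrow\quad g_\ell(b)\le g_1(b). \tag{2}$$

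### 2.3 Algorithm of Route Screening

Suppose $r>1$. Choose a budget $b>0$, an integer $L$, and a level $\tau$ with $\max\{1,z_1(b)\}<\tau<\sqrt r$.

1. Form the graph $\mathcal G_\tau$ of pairs with score at least $\tau$.

2. Call a set of features a *patch* if it is connected in $\mathcal G_\tau$, has at most $m$ elements, and has at most $L$ neighbors outside itself. Write $j\sim j'$ if $j=j'$ or some patch contains both.

3. A *route* with $\ell\ge0$ jumps is a sequence
$$v_0\sim w_0\to v_1\sim w_1\to\cdots\to v_\ell\sim w_\ell,\qquad v_0\in\mathcal S_1,$$
where a jump $w_{i-1}\to v_i$ may join any two distinct features. Its cost is $\sum_{i=1}^\ell(\sqrt r-Z_{w_{i-1}v_i})_+^2$.

4. Retain the endpoints of all routes with at most $L$ jumps and cost at most $b$.

The restriction on a patch's neighbors prevents the search from spreading through a large irrelevant component. We count patches by the branching argument of Fomin and Villanger (2012). Starting from $\{j\}$, repeatedly accept or reject the undecided neighbor of the current set with smallest index. Each patch containing $j$ is determined by fewer than $m+L$ decisions, of which at most $L$ are rejections. Hence, for every graph and every $j$,
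$$|\{j':j'\sim j\}|\le D:=1+m(m+L)^{L+1}=p^{o(1)}. \tag{3}$$
This branching also lists the patches. Dynamic programming over the number of jumps then computes the retained set in $p^{2+o(1)}$ arithmetic operations.

## 3 Theoretical Properties

Let $\mathcal M_n$ be the class of Gaussian models satisfying Conditions (C1)–(C4) in Appendix A. Limits are taken as $n\to\infty$.

**Theorem 1 (Lower bound for all procedures).** *Let $r\ge0$ and $0\le h<a$.*

*(a) If $0<f<\min\{g(a-h),1\}$, there are priors on $\mathcal M_n$ under which every procedure satisfies*
$$P(\mathrm{FN}\le p^h,\ \mathrm{FP}\le p^f)\to0.$$

*(b) If $g(a-h)>1$, there are priors on $\mathcal M_n$ under which every procedure satisfies*
$$P(\mathrm{FN}\le p^h)\le E|\widehat{\mathcal U}|/p+o(1).$$

*The priors can be chosen so that all components have bounded size, all eigenvalues of $\boldsymbol\Sigma$ tend to one, and $\mathcal S_0=\mathcal U$.*

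In case (b), no procedure improves asymptotically on tossing a coin to decide whether to keep everything or nothing.

**Theorem 2 (Matching upper bound).** *Let $r>1$, $0\le h<a$ and $\epsilon>0$. There are constants $b,\tau,L$ for which route screening satisfies*
$$\inf_{\mathcal M_n}P\big(\mathrm{FN}<p^h,\ \mathrm{FP}\le p^{g(a-h)+\epsilon}\big)\to1.$$

Taking $h=0$ gives *sure screening*, meaning $\inf_{\mathcal M_n}P(\mathcal U\subseteq\widehat{\mathcal U})\to1$. Define
$$r_{\rm sc}(a)=\max_{\ell\ge1}\frac{(\sqrt a+\sqrt{\ell-1+a})^2}{\ell},\qquad r_{\rm ex}(a)=(\sqrt a+\sqrt{1+a})^2.$$
Then $1<r_{\rm sc}<r_{\rm ex}$. By (1) and (2), $g(a)-1$ has the sign of $r_{\rm sc}-r$, and $g(a)$ has the sign of $r_{\rm ex}-r$. The two theorems therefore give the following.

**Corollary 1 (Phase diagram over $\mathcal M_n$).**

*(i) If $r>r_{\rm ex}$, then $\mathcal U$ can be recovered exactly with probability tending to one.*

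*(ii) If $r_{\rm sc}<r<r_{\rm ex}$, consider the values $f$ for which some sure screening procedure has $\inf_{\mathcal M_n}P(\mathrm{FP}\le p^f)\to1$. Their infimum is*
$$g(a)=\max_{\ell\ge1}\{2\sqrt{ar\ell}-(r-1)\ell\}\in(0,1). \tag{4}$$

*(iii) If $r<r_{\rm sc}$, every sure screening procedure has $\sup_{\mathcal M_n}E|\widehat{\mathcal U}|/p\to1$.*

The boundary $r_{\rm ex}$ and the term $\ell=1$ are what variable selection theory suggests for $p^a$ signals among $p^{1+a}$ pairs. The remaining terms arise from the propagation of errors along chains.

Next, let $\widetilde{\mathcal U}(\alpha)$ be the union of the components of the graph $\{|\widehat\Sigma_{jj'}|\ge\alpha\}$ that meet $\mathcal S_1$. This is the candidate set that mLDA forms before its final selection step.

**Theorem 3 (Thresholding has no intermediate phase).**

*(a) If $r>r_{\rm ex}$, some deterministic sequence $\alpha_n$ satisfies $\inf_{\mathcal M_n}P\{\widetilde{\mathcal U}(\alpha_n)=\mathcal U\}\to1$.*

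*(b) If $r<r_{\rm ex}$, there are models in $\mathcal M_n$ under which, with probability tending to one, the following holds simultaneously for all $\alpha$:*
$$\mathcal U\subseteq\widetilde{\mathcal U}(\alpha)\quad\Longrightarrow\quad\widetilde{\mathcal U}(\alpha)=\{1,\dots,p\}.$$

Part (b) covers thresholds chosen by cross-validation or by an oracle.

**Remark 1.** Suppose only $\mathcal S_0$ must be retained. We have $\mathcal S_0\subseteq\mathcal U$ and $|\mathcal U|\le p^{a+o(1)}$, with equality in both for the examples of Theorem 1. The minimax exponent of the *total size* of a sure screening set for $\mathcal S_0$ is therefore $\max[a,\min\{g(a),1\}]$.

Condition (A5) of Li, Hong and Li (2019) further forces each JI feature to have correlation of magnitude at least $\rho$ with an MI feature. Under that restriction, $g_1$ replaces $g$ in the size exponent for $\mathcal S_0$. The lower bound is the proof of Theorem 1 with $\ell=1$. For the upper bound, keep $\mathcal S_1$ and every feature with score at least $z_1(b)$ against it, for $b$ slightly above $a$, and apply Lemma 2 and (6) below. For $\mathcal U$ the exponent remains $g$, because the autoregressive examples in Appendix B.3 have the form required by (A5).

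**Remark 2.** Conditions (A3) and (A5) of that paper permit $\log p\asymp n^\varsigma$ and $\rho\asymp n^{(\xi-1)/2}$ with $\xi<\varsigma$. This corresponds to $r=0$, and Theorem 1(b) then holds with components of size at most two. With $p^a$ MI features, sure screening and a vanishing false positive fraction are incompatible in that regime.

## 4 Numerical Illustration

Table 1 evaluates (4) at $a=0.1$, where $r_{\rm sc}=10/9$ and $r_{\rm ex}\approx1.863$. The entries come from the formula and are not simulations.

**Table 1:** Optimal false positive exponents for $a=0.1$

| $r$ | 1.60 | 1.25 | 1.20 | 1.15 | 1.12 |
|---|---|---|---|---|---|
| Least favorable length $\ell$ | 1 | 2 | 3 | 5 | 8 |
| Exponent $g(a)$ | 0.20 | 0.50 | 0.60 | 0.77 | 0.93 |

Thresholding has worst-case exponent one in every column. Since $r$ is proportional to $n$, route screening becomes useful here at about 60% of the sample size that thresholding needs.

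Maximizing (4) over real $\ell$ gives $ar/(r-1)$, attained at $\ell=ar/(r-1)^2$. Consequently every positive integer $\ell$ is the unique maximizer somewhere in the intermediate phase. To see this, take $1<r<1+1/\ell$ and $a=\ell(r-1)^2/r$, which gives $g(a)=\ell(r-1)\in(0,1)$.

## 5 Discussion

In the class considered, the thresholding step of mLDA attains the optimal boundary for exact recovery. Below that boundary a polynomial reduction in dimension remains possible down to $r_{\rm sc}$, and (4) gives its exact extent.

The results concern screening rather than misclassification, since features far along a weak chain have small discriminant coefficients. The constants rely on Gaussian data, and route screening is tuned using the parameters of the class. We do not treat the boundary values of $r$. When informative components may have size polynomial in $p$, the lower bound still applies, but we do not know the optimal exponent.

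## References

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36**, 1726–1757.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Broto, B., Bachoc, F., Clouvel, L., and Martinez, J.-M. (2019). Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis. arXiv:1907.12780.

Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* **19**, 2652–2688.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–1875.

Devijver, E. and Gallopin, M. (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. *J. Amer. Statist. Assoc.* **113**, 306–314.

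Fomin, F. V. and Villanger, Y. (2012). Treewidth computation and extremal combinatorics. *Combinatorica* **32**, 289–308.

Genovese, C. R., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* **13**, 2107–2143.

He, K., Kang, J., Hong, H. G., et al. (2019). Covariance-insured screening. *Comput. Statist. Data Anal.* **132**, 100–114.

Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. *J. Amer. Statist. Assoc.* **106**, 1540–1552.

Ke, Z. T., Jin, J., and Fan, J. (2014). Covariate assisted screening and estimation. *Ann. Statist.* **42**, 2202–2242.

Li, Y., Hong, H. G., and Li, Y. (2019). Multiclass linear discriminant analysis with ultrahigh-dimensional features. *Biometrics* **75**, 1086–1097.

Massoulié, L., Stephan, L., and Towsley, D. (2019). Planting trees in graphs, and finding them back. *Proc. Conference on Learning Theory.*

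Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *J. Mach. Learn. Res.* **13**, 781–794.

Neykov, M., Lu, J., and Liu, H. (2019). Combinatorial inference for graphical models. *Ann. Statist.* **47**, 795–827.

Tan, K. M., Witten, D., and Shojaie, A. (2015). The cluster graphical lasso for improved estimation of Gaussian graphical models. *Comput. Statist. Data Anal.* **85**, 23–36.

## Appendix A: Technical Conditions

The constants $0<a<1$, $r\ge0$ and $\kappa>1$, and the sequences $p$, $m$ and $\rho>0$, are given.

**(C1)** $\log n=o(\log p)$ and $\log p=o(n)$.

**(C2)** $\boldsymbol\Sigma$ is a positive definite correlation matrix with $\|\boldsymbol\Sigma\|\le\kappa$.

**(C3)** $|\mathcal S_1|\le p^a$. Every informative component has at most $m$ features, where $m\to\infty$ and $\log m=o(\log p)$.

**(C4)** Every informative component is connected by the pairs with $|\Sigma_{jj'}|\ge\rho$, and $\rho/\lambda\to\sqrt r$.

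When $\log p\asymp n^\varsigma$, (C1) and (C3) correspond to (A3) and (A10) of Li, Hong and Li (2019), with $a=1-\beta$. Condition (C2) keeps the upper bound in their (A6). Condition (C4) is the connectivity consequence of their (A5), with the edge strength left as a parameter.

## Appendix B: Proofs

### B.1 Preliminary Lemmas

We work with $N$ independent $N_p(\mathbf0,\boldsymbol\Sigma)$ rows, with columns $\mathbf x_j$ and second moment matrix $\widehat{\boldsymbol\Sigma}$. Taking $N=n-K$ gives the law of the pooled covariance matrix. In Theorem 1 the means are known, and we subtract them and take $N=n$. All $o(1)$ terms are uniform over the models considered.

Let $W$ be a quadratic form in a centered Gaussian vector, minus its mean, and let $\sigma^2$ be its variance. Diagonalization gives
$$\log Ee^{uW}\le\frac{\sigma^2u^2}{2(1-\sqrt2\sigma u)},\qquad 0<u<(\sqrt2\sigma)^{-1}.$$
By the sub-gamma tail bound (Boucheron et al., 2013, Section 2.4), the average $\overline W$ of $N$ independent copies exceeds $\sigma(\sqrt{2t/N}+\sqrt2\,t/N)$ with probability at most $e^{-t}$. Thus, for fixed $x>0$,
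$$P\{\overline W>(1+o(1))\sigma x\lambda\}\le p^{-x^2}. \tag{5}$$
In particular, $\mathcal E_0=\{\max_j|\widehat\Sigma_{jj}-1|\le3\lambda\}$ has probability tending to one.

Suppose $\mathbf x_j$ has a rotation invariant law and is independent of $\mathbf x_{j'}$. Given $\mathbf x_{j'}$, their sample correlation has density $c_N(1-x^2)^{(N-3)/2}$ with $c_N\asymp\sqrt N$. Integration gives, for fixed $y>0$,
$$P(Z_{jj'}\ge y)=p^{-y^2+o(1)}. \tag{6}$$

**Lemma 1.** *Let $\mathbf e_j$ be the columns, at most $p$ in number, of a matrix with independent $N(\mathbf 0,\boldsymbol\Gamma)$ rows, where $\Gamma_{jj}\le1$ and $\|\boldsymbol\Gamma\|\le\kappa$. For fixed unit vectors $\mathbf u_1,\dots,\mathbf u_{m'}$ and $y>0$, let $T$ count the indices $j$ with $\max_i|\mathbf u_i'\mathbf e_j|\ge y\sqrt{2\log p}$. For $\theta>0$, integers $t\ge1$, and $x\ge2t(1+\kappa^2t^2/\theta^2)$,*
$$P(T\ge x)\le\big(4m'p^{1-y^2/(1+\theta)}/x\big)^t.$$

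*Proof.* Call $j,j'$ close if $j=j'$ or $|\Gamma_{jj'}|>\theta/t$. Each row of $\boldsymbol\Gamma$ has squared norm at most $\kappa^2$, so each index is close to at most $1+\kappa^2t^2/\theta^2$ indices. If $T\ge x$, the counted indices therefore contain at least $(x/2)^t$ ordered $t$-tuples with no two members close.

Fix any tuple with no two members close, and assign a sign and a vector $\mathbf u_i$ to each member. The sum of the signed projections is centered normal with variance at most $t(1+\theta)$. It reaches $ty\sqrt{2\log p}$ with probability at most $p^{-ty^2/(1+\theta)}$. There are at most $(2m'p)^t$ choices in all, and Markov's inequality completes the proof. ∎

**Lemma 2.** *Consider a path on which consecutive features have $|\Sigma_{jj'}|\ge\rho$ and all other pairs have $|\Sigma_{jj'}|<\rho$. For fixed $L$ and $b>0$, and any set $F$ of at most $L$ of its edges,*
$$P\Big\{\mathcal E_0,\ \sum_{e\in F}(\sqrt r-Z_e)_+^2>b\Big\}\le p^{-b+o(1)}.$$

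*Proof.* Put $\xi_e=(\widehat\Sigma_e-\Sigma_e)/\lambda$. On $\mathcal E_0$, an edge with $Z_e<\sqrt r$ satisfies
$$|\xi_e|\ge|\Sigma_e|/\lambda-Z_e-o(1)\ge\sqrt r-Z_e-o(1). \tag{7}$$
If $|\Sigma_e|>\sqrt\lambda$, the middle expression diverges. By (5), such an edge has positive cost on $\mathcal E_0$ with probability smaller than any fixed power of $1/p$. We may thus assume $|\Sigma_e|\le\sqrt\lambda$ for all $e\in F$.

For $e=(u,v)\in F$, the variance of $X_uX_v$ is $1+\Sigma_e^2=1+o(1)$. For distinct edges $(u,v),(u',v')\in F$, written in path order,
$$\operatorname{Cov}(X_uX_v,X_{u'}X_{v'})=\Sigma_{uu'}\Sigma_{vv'}+\Sigma_{uv'}\Sigma_{vu'}=o(1),$$
because $|\Sigma_{uv'}|<\rho$ and $|\Sigma_{uu'}|\le\max(\rho,\sqrt\lambda)$. Hence (5) applies with $\sigma=1+o(1)$ to $\lambda\mathbf c'\boldsymbol\xi$, for every unit vector $\mathbf c$.

By (7), the event in the lemma implies $\|\boldsymbol\xi\|\ge\sqrt b-o(1)$. For fixed $\theta\in(0,1)$, take a finite set of unit vectors over which $\max\mathbf c'\boldsymbol\xi\ge(1-\theta)\|\boldsymbol\xi\|$ for all $\boldsymbol\xi$. A union bound gives probability at most $p^{-(1-\theta)^2b+o(1)}$. Let $\theta\downarrow0$. ∎

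For a correlation matrix $A$ of fixed order, let $P_A$ be the law of $N$ independent $N(\mathbf0,A)$ rows, and let $S$ be their second moment matrix. Set
$$\mathcal F_A=\Big\{\max_{i,j}|S_{ij}-A_{ij}|\le\lambda(\log p)^{-1/4}\Big\}.$$

**Lemma 3.** *If $A$ and $B$ are correlation matrices of the same fixed order with off-diagonal entries $O(\lambda)$, then $P_A(\mathcal F_A)\to1$ and, uniformly on $\mathcal F_A$,*
$$\log\frac{dP_A}{dP_B}=\Big\{\lambda^{-2}\sum_{i<j}(A_{ij}-B_{ij})^2+o(1)\Big\}\log p.$$

*Proof.* Since $\operatorname{Var}S_{ij}\le2/N$, Chebyshev's inequality gives the first claim. With $M=B^{-1}(A-B)$, the log likelihood ratio is
$$\frac N2\{\operatorname{tr}M-\log\det(I+M)\}+\frac N2\operatorname{tr}\{(B^{-1}-A^{-1})(S-A)\}.$$
The first term is $(N/2)\sum_{i<j}(A_{ij}-B_{ij})^2+O(N\lambda^3)$. The second is $o(N\lambda^2)$ on $\mathcal F_A$. Finally, $N\lambda^2\sim2\log p$. ∎

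### B.2 Proof of Theorem 2

Choose $b>a-h$ with $g(b)<g(a-h)+\epsilon/2$, and choose $\tau$ as in Section 2.3.

*Step 1: choice of $L$.* Fix $y\in(1,\tau)$ and $\theta>0$ with $y^2>1+\theta$. Condition on the columns of an informative component $\mathcal C$. The other columns are independent of these.

On $\mathcal E_0$ and for large $n$, every outside neighbor $j'$ of $\mathcal C$ in $\mathcal G_\tau$ satisfies $|\mathbf x_j'\mathbf x_{j'}|/\|\mathbf x_j\|\ge y\sqrt{2\log p}$ for some $j\in\mathcal C$. Apply Lemma 1 with $m'\le m$ and a large fixed $t$. It gives a constant $L$ such that more than $L$ indices satisfy this inequality with probability at most $p^{-2}$. Enlarge $L$ so that $L(\sqrt r-\tau)^2\ge b$.

Let $\mathcal E_1$ be the event that every informative component has at most $L$ outside neighbors. A union bound gives $P(\mathcal E_1)\to1$.

*Step 2: false negatives.* On $\mathcal E_1$, each connected component of the subgraph of $\mathcal G_\tau$ induced by an informative $\mathcal C$ is a patch.

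For $v\in\mathcal U$, fix a shortest path from $\mathcal S_1$ to $v$ in the graph $\{|\Sigma_{jj'}|\ge\rho\}$. It has fewer than $m$ edges and satisfies the hypothesis of Lemma 2. Treat its edges with score below $\tau$ as jumps. On $\mathcal E_1$ the remaining segments lie in patches, so this is a route.

If $v$ is missed, this route has cost above $b$ or has more than $L$ jumps. Each jump costs more than $(\sqrt r-\tau)^2$, so in either case some set of at most $L$ path edges has cost above $b$. There are at most $m^L$ such sets. Lemma 2 gives
$$E(\mathrm{FN}\,1_{\mathcal E_0\cap\mathcal E_1})\le mp^a\cdot m^Lp^{-b+o(1)}=o(p^h).$$
Hence $P(\mathrm{FN}<p^h)\to1$.

*Step 3: degrees.* Fix $\eta>0$ with $1/\eta$ an integer and $3L\eta<\epsilon/4$. We claim that, with probability tending to one,
$$|\{j'\ne j:Z_{jj'}\ge y\}|\le p^{1-y^2+\eta}\quad\text{for all } j \text{ and all } y\in\{0,\eta,2\eta,\dots,1\}. \tag{8}$$
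The case $y=0$ is trivial. For $y>0$, choose $\theta\in(0,y/2)$ with $(y-2\theta)^2/(1+\theta)\ge y^2-\eta/2$.

Write $\mathbf x_{j'}=\Sigma_{jj'}\mathbf x_j+\mathbf e_{j'}$. The residuals are independent of $\mathbf x_j$ and satisfy the assumptions of Lemma 1. At most $\kappa^2/(\theta\lambda)^2$ indices have $|\Sigma_{jj'}|>\theta\lambda$, and this number is $p^{o(1)}$ by (C1). For every other index, $Z_{jj'}\ge y$ and $\mathcal E_0$ imply, for large $n$,
$$|\mathbf x_j'\mathbf e_{j'}|/\|\mathbf x_j\|\ge(y-2\theta)\sqrt{2\log p}.$$
By Lemma 1, at least $p^{1-y^2+\eta}/2$ indices satisfy this inequality with probability at most $(8p^{-\eta/2})^t$. Take $t$ large and sum over $j$ and $y$ to obtain (8).

*Step 4: false positives when $z_1(b)\le1$.* In this case $g(b)\ge a$. Consider a route of cost at most $b$, with jump scores $Z_i$. If exactly $\ell\ge1$ of these are below one, the triangle inequality in $\mathbb R^\ell$ shows that their Euclidean norm is at least $(\sqrt{\ell r}-\sqrt b)_+$. Thus
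$$\sum_i(1-Z_i^2)_+\le g(b)-a,$$
and this also holds when no score is below one.

Let $y_i$ be the largest grid point in (8) not exceeding $Z_i$. Then $1-y_i^2\le(1-Z_i^2)_++2\eta$. There are boundedly many patterns $(y_i)$. By (3) and (8), each pattern that occurs contributes at most
$$p^aD^{L+1}\prod_ip^{1-y_i^2+\eta}\le p^{g(b)+3L\eta+o(1)}$$
routes. This bounds $|\widehat{\mathcal U}|$, and hence FP, as required.

*Step 5: false positives when $z_1(b)>1$.* Now $g(b)=a+1-z_1(b)^2$ by (2). Every permitted jump and every edge of $\mathcal G_\tau$ has score at least $z_1(b)$.

Let $\mathcal B$ consist of the features outside $\mathcal U$ that have such a score against some feature of $\mathcal U$. By (6), $E|\mathcal B|\le p^{g(b)+o(1)}$. So $|\mathcal B|\le p^{g(b)+\eta}$ with probability tending to one.

Consider the first feature $w$ outside $\mathcal U$ on a route. If a jump reaches it, then $w\in\mathcal B$. Otherwise $w$ lies in a patch meeting both $\mathcal U$ and its complement. That patch is connected, so it meets $\mathcal B$, and $w\sim w'$ for some $w'\in\mathcal B$. By (8) with $y=1$, each later jump has at most $p^\eta$ destinations. Therefore
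$$\mathrm{FP}\le|\mathcal B|D^{L+1}p^{L\eta}\le p^{g(b)+(L+1)\eta+o(1)}.$$
This completes the proof. ∎

### B.3 Proof of Theorem 1

For part (b), set $f=1$. In either part, choose $\ell$ with $g_\ell(a-h)>f$. By (2), we may assume that $\ell=1$ or $z_\ell(a-h)<1$. Taking $z$ slightly above $z_\ell(a-h)$ gives
$$\ell(\sqrt r-z)^2<a-h,\qquad \psi:=a+\ell(1-z^2)>f,\qquad \ell=1\ \text{ or }\ z<1. \tag{9}$$

*Step 1: the prior.* Let $R(x)$, indexed by $0,\dots,\ell$, be either of the following:

- the tridiagonal correlation matrix with adjacent entries $x$;
- the autoregressive matrix $(x^{|i-j|})$.

The proof applies to both choices.

Fix any means whose MI set $V_0$ has size $s=\lfloor p^a\rfloor$. Divide the other features into pools $V_1,\dots,V_\ell$, with $|V_i|=\lfloor p/\log p\rfloor$ for $0<i<\ell$. Then $|V_\ell|\sim p$.

Independently from each of $V_0,\dots,V_\ell$, draw $J=\lfloor s/2\rfloor$ features uniformly without replacement. The $c$th draws form chain $c$, and its *endpoint* is the draw from $V_\ell$. Give each chain covariance $R(\rho)$, and make the chains and all remaining features independent.

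For large $n$ these models belong to $\mathcal M_n$, and their eigenvalues are $1+O(\rho)$. In the tridiagonal version, the cofactor formula shows that $\{R(\rho)^{-1}\}_{i0}$ is $(-\rho)^i$ times a ratio of positive principal minors. Hence $\mathcal S_0=\mathcal U$. In the autoregressive version, edges of the precision graph have covariance $\rho$, and non-edges have covariance at most $\rho^2$.

*Step 2: faint chains.* Put $A=R(z\lambda)$ and $\nu=P_A(\,\cdot\mid\mathcal F_A)$. Lemma 3 gives the inequality of measures
$$P_{R(\rho)}\ge\pi\nu,\qquad \pi=p^{-\ell(\sqrt r-z)^2+o(1)}. \tag{10}$$
We may therefore generate each chain's data by tossing an independent coin with success probability $\pi$. On success, draw from $\nu$ and call the chain *faint*. On failure, draw from the normalized remainder in (10).

The number $M$ of faint chains is binomial. By (9),
$$J\pi/p^h\to\infty,\qquad E|M/(J\pi)-1|\to0. \tag{11}$$

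*Step 3: a second moment bound.* This is a truncated second moment calculation, a method used for detection by Butucea and Ingster (2013), among others. Here it is applied to the location of an endpoint.

Fix one chain and condition on its being faint. Also condition on the positions and data of all other chains, and on any randomization in the procedure. Let $V_i'$ be the part of $V_i$ unused by the other chains. The fixed chain is uniform on $\prod_iV_i'$, where
$$|V_0'|\ge s/2,\qquad |V_i'|=p^{1-o(1)}\ \ (i\ge1),\qquad q:=|V_\ell'|\sim p.$$

Let $Q$ make all remaining columns independent standard normal. For a possible position $\gamma$ of the chain, let $\Lambda_\gamma$ be the density of $\nu$ relative to the standard normal law, evaluated at the columns $\gamma$. Let $H_v$ be the average of $\Lambda_\gamma$ over positions with endpoint $v$. Then $E_QH_v=1$. The joint density of the endpoint and the remaining data is $H_v/q$, relative to counting measure times $Q$.

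Suppose $\gamma$ and $\gamma'$ agree exactly at the levels in $\mathcal I\subseteq\{0,\dots,\ell\}$, where $\ell\in\mathcal I$. Let $\Lambda_{\mathcal I}$ be the relative density of the marginal of $\nu$ on those levels. Integrating out the unshared columns gives
$$E_Q\Lambda_\gamma\Lambda_{\gamma'}=E_Q\Lambda_{\mathcal I}^2\le\sup\Lambda_{\mathcal I}.$$
Write $A_{\mathcal I}$ for the corresponding principal submatrix. Since $\mathcal F_A$ implies $\mathcal F_{A_{\mathcal I}}$, Lemma 3 gives
$$\Lambda_{\mathcal I}\le\frac{1_{\mathcal F_{A_{\mathcal I}}}}{P_A(\mathcal F_A)}\,\frac{dP_{A_{\mathcal I}}}{dP_I}\le p^{e(\mathcal I)z^2+o(1)}, \tag{12}$$
where $e(\mathcal I)$ counts the pairs of consecutive levels in $\mathcal I$.

Let $d(\mathcal I)=|\mathcal I\cap\{1,\dots,\ell-1\}|$. Two independent uniform positions ending at $v$ agree exactly on $\mathcal I$ with probability at most $p^{-d(\mathcal I)-a1(0\in\mathcal I)+o(1)}$. There are three kinds of contribution to $E_QH_v^2$.

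- If $\mathcal I=\{\ell\}$, the first bound in (12) is at most $1+o(1)$.
- If $\mathcal I$ contains every level, the contribution is at most $p^{\ell z^2-(\ell-1)-a+o(1)}=p^{1-\psi+o(1)}$.
- Otherwise $\ell\ge2$, so $z<1$. Choose a level missing from $\mathcal I$, and map each consecutive pair in $\mathcal I$ to its member nearer that level. This is an injection into $\mathcal I\cap\{1,\dots,\ell-1\}$, so $e(\mathcal I)\le d(\mathcal I)$. The contribution is at most $p^{-d(\mathcal I)(1-z^2)-a1(0\in\mathcal I)+o(1)}$. This is $o(1)$, because $d(\mathcal I)\ge1$ or $0\in\mathcal I$.

Consequently,
$$\sigma_n^2:=\operatorname{Var}_QH_v\le o(1)+p^{1-\psi+o(1)}. \tag{13}$$

*Step 4: part (a).* For any data-dependent $T\subseteq V_\ell'$, put $t=E_Q|T|/q$. Under the conditioning of Step 3, the Cauchy–Schwarz inequality gives
$$P(\text{endpoint}\in T)=q^{-1}E_Q\sum_{v\in T}H_v\le t+\sigma_n\sqrt t. \tag{14}$$

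Take $T=\widehat{\mathcal U}\cap V_\ell'$ if this set has at most $p^f+1$ elements, and $T=\varnothing$ otherwise. Only one member of $V_\ell'$ belongs to $\mathcal U$, so the first case holds whenever $\mathrm{FP}\le p^f$. We have $t=O(p^{f-1})$ and $f<\min(1,\psi)$. By (13), the bound (14) is $o(1)$, uniformly in the conditioning.

Let $M'$ count the faint chains whose endpoints are retained. Summing over chains gives
$$E\{M'1(\mathrm{FP}\le p^f)\}=o(J\pi).$$
If $\mathrm{FN}\le p^h$, then $M'\ge M-p^h$. By (11), $M-p^h\ge J\pi/2$ with probability tending to one. Markov's inequality proves (a).

*Step 5: part (b).* Now $\psi>1$, so $\sigma_n\to0$. Since $E_Q|H_v-1|\le\sigma_n$, the joint law in Step 3 is within $\sigma_n$ in total variation of a law under which the endpoint is uniform and independent of the data. Hence
$$P(\text{endpoint retained}\mid\text{faint})\le E(|\widehat{\mathcal U}\cap V_\ell'|\mid\text{faint})/q+2\sigma_n.$$
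Multiplying by $\pi$ and summing over chains yields
$$EM'\le E(M|\widehat{\mathcal U}|)/q+2\sigma_nJ\pi.$$
By (11) and $q\sim p$, the right side is $J\pi\{E|\widehat{\mathcal U}|/p+o(1)\}$. On the other hand,
$$EM'\ge E\{(M-p^h)1(\mathrm{FN}\le p^h)\}=J\pi\{P(\mathrm{FN}\le p^h)+o(1)\}.$$
Comparing these bounds proves (b). ∎

### B.4 Proof of Theorem 3

On $\mathcal E_0$, we have $|\widehat\Sigma_{jj'}|=(1+o(1))\lambda Z_{jj'}$ uniformly over pairs.

*(a)* Choose $\sqrt{1+a}<y<y'<\sqrt r-\sqrt a$. By (6), with probability tending to one all scores between $\mathcal U$ and its complement are below $y$.

By (C4), the informative components have spanning trees whose edges satisfy $|\Sigma_e|\ge\rho$. There are at most $p^{a+o(1)}$ tree edges in total. Apply Lemma 2 to each, with $b=(\sqrt r-y')^2>a$. With probability tending to one, all their scores are at least $y'$. Thus $\alpha_n=\lambda(y+y')/2$ recovers $\mathcal U$.

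*(b)* Take $s=\lfloor p^a\rfloor$ MI features, and pair each with its own partner at correlation $\rho$. Give the other $p-2s$ features, called the background, a tridiagonal correlation matrix with adjacent entries $c=\min\{1/4,(\kappa-1)/2\}$. Make the pairs and the background independent. This model is in $\mathcal M_n$ for large $n$.

Choose $\max(1,\sqrt r-\sqrt a)<y<y'<\sqrt{1+a}$, and $z\in(0,y)$ with $(\sqrt r-z)^2<a$. Each of the following holds with probability tending to one.

1. *Some partner has all its scores below $y$.* By (10) with $\ell=1$, each pair independently has score below $y$ with probability at least $\pi$, and $s\pi\to\infty$. Take the partner $v$ in the first such pair. Given the within-pair scores, the blocks remain independent and rotation invariant. By (6), another score involving $v$ reaches $y$ with probability at most $p^{1-y^2+o(1)}=o(1)$.

2. *Some MI feature has score at least $y'$ against the background.* The MI features and every second background feature are mutually independent. The $p^{1+a+o(1)}$ scores between these two groups are therefore pairwise independent. Each reaches $y'$ with probability $p^{-y'^2+o(1)}$, and Chebyshev's inequality applies.

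3. *All consecutive background features have sample covariance at least $c/2$.* This follows from (5) and a union bound.

On these events and $\mathcal E_0$, retaining $v$ forces $\alpha\le(1+o(1))y\lambda$. At any such threshold the background is connected and is joined to $\mathcal S_1$. If all of $\mathcal U$ is retained, every feature is therefore retained. ∎
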